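\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\spw}[2]{\left\lceil #1\right\rfloor^{#2}}

\title{\LARGE \bf An elementary stability proof for discontinuous
integral control of mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreno's discontinuous integral controller, with suitable gains,
stabilizes a double integrator globally and in finite time under a
matched Lipschitz perturbation. We give a short proof of this result,
both for state feedback and for output feedback. The closed loop points
strictly into one explicit parallelepiped, because on that set each
fractional power stays close to a linear function. Homogeneity then
confines the trajectories to a copy of the parallelepiped that shrinks
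to the origin. Three faces have to be checked for state feedback, and
two more for the observer. The proof yields explicit, though
conservative, gains for every known Lipschitz constant, every integral
gain above that constant, and every weight of the velocity in the
integrator.
\end{abstract}

\section{Introduction}

The plant studied here is the perturbed double integrator
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=u+\rho(t),
\label{eq:plant}
\end{equation}
with $x_1,x_2,u\in\mathbb{R}$. It describes the position and velocity
tracking errors of a mechanical system with one degree of freedom, once
the known forces have been cancelled. The unknown signal $\rho$ may be
unbounded, but it is Lipschitz with a known constant $L\geq0$. The task
is to bring $(x_1,x_2)$ to zero in finite time with a continuous input.

Building on \cite{ZMK13}, Moreno \cite{Mor15} proposed for this task a
homogeneous PID-type law whose integrator is driven by a sign function,
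and a version of it with a velocity observer. His proof uses a smooth
homogeneous Lyapunov function of degree five. Its positivity comes from
Young's inequality. Its derivative is split into three parts, which are
handled by an estimate of a cross term and two uses of a domination
lemma for homogeneous functions. The observer needs a further Lyapunov
function, and the perturbed output feedback loop is treated by analogy
with state feedback. The Lyapunov approach was developed further in
\cite{Mor18} and, for arbitrary relative degree, in \cite{MM20}.

A second line of work certifies particular gains by computation, for
state feedback with only the position entering the integrator.
Sum-of-squares programs are used in \cite{PMF21} and, with exact
rational certificates, in \cite{ZMH26}. The argument closest to ours is
that of Zapf, Andritsch, Fridman and Horn
\cite[Section~4.2]{ZAFH26}. They show that the closed loop points into
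one sublevel set of a quartic polynomial, and pass to all scales by
homogeneity. The boundary inequality is verified by interval arithmetic
on more than $45\,000$ rectangles for each of two gain designs.

We show that, when the gains may be chosen, as in the theorems of
\cite{Mor15}, a parallelepiped will do and the verification takes a few
lines. Since only one scale has to be examined, the estimates need not
respect the homogeneity weights. We may therefore replace the fractional
powers by linear functions, up to bounded errors, and test the vector
field against linear forms. No Lyapunov function is constructed, no
fractional power of the state is differentiated, and no stability
theorem is quoted.

The general principles behind this are known. Testing invariance on the
faces of a polytope is classical \cite{Bla99}. That contraction at one
scale implies finite time stability of a homogeneous inclusion of
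negative degree is due to Levant \cite{Lev05}, and dilations of a single
set also underlie the implicit Lyapunov function method \cite{PEP15}.
Lemma~\ref{lem:box} is a simple form of these ideas, and we prove it in
full. From \cite{Mor15} we keep the regime of strong damping and
comparatively slow integration, and two of our linear forms are
counterparts of the error variables $\xi_1$ and $\epsilon_1$ used there.
Our contribution is the parallelepiped and its verification.

Section~\ref{sec:controller} states the two theorems and
Section~\ref{sec:proof} proves them. Section~\ref{sec:example} gives
numerical gains, and Section~\ref{sec:conclusion} concludes.

\begin{notation}
For $p>0$ we write $\spw{v}{p}=|v|^p\operatorname{sign}(v)$. The symbol
$\spw{v}{0}$ stands for $\operatorname{sign}(v)$ if $v\neq0$, and for the
interval $[-1,1]$ if $v=0$. The interior of a set $P$ is $P^\circ$. A
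solution of $\dot y\in F(y)$ is a locally absolutely continuous function
that satisfies the inclusion almost everywhere. We call the origin
\emph{globally finite time stable} if it is Lyapunov stable and every
solution vanishes identically after a finite time, which is bounded on
bounded sets of initial states. Both requirements refer to all
solutions.
\end{notation}

\section{Discontinuous Integral Controller}
\label{sec:controller}

The following statements are Theorems~1 and~2 of \cite{Mor15}, with the
gains made explicit. In both, $\rho$ is any function with Lipschitz
constant $L$, and $x_3=z+\rho(t)$, where $z$ is the integrator state.

\begin{theorem}
\label{th:state}
Let $L\geq0$, $k_4\in\mathbb{R}$ and $k_3>L$ be arbitrary. Choose $a>0$
and then $b>0$ such that
\begin{equation}
512\,a\,|k_4|\leq1,\qquad b\geq64\,a,\qquad ab>k_3+L,
\label{eq:ab}
\end{equation}
and set $k_1=12\,a^{1/3}b$ and $k_2=7b$. Then, for the plant
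(\ref{eq:plant}) with the controller
\begin{equation}
\begin{aligned}
u&=-k_1\spw{x_1}{1/3}-k_2\spw{x_2}{1/2}+z,\\
\dot z&\in-k_3\spw{x_1+k_4\spw{x_2}{3/2}}{0},
\end{aligned}
\label{eq:sf}
\end{equation}
the point $(x_1,x_2,x_3)=0$ is globally finite time stable, uniformly in
$\rho$. \hfill$\blacksquare$
\end{theorem}

Conditions (\ref{eq:ab}) can always be met, by taking $a$ small and then
$b$ large. In particular $L$ and $k_4$ are prescribed independently. The
Lyapunov argument in \cite{Mor15} treats small $L$, and the rescaling
used there to enlarge $L$ also changes $k_4$.

The conditions can also be read with $k_1>0$ and $k_4$ fixed. Then
$b=k_2/7$ and $a=(7k_1/(12k_2))^3$, so the first two inequalities hold
for all large $k_2$, and the third for all small $k_3>L$. This is the
order of selection in \cite{Mor15}. The requirement $k_3>L$ cannot be
relaxed: if $0\leq k_3\leq L$, the perturbation $\rho(t)=k_3t$ admits the
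constant solution $(x_1,x_2,x_3)=(1,0,k_1)$.

When the velocity is not measured, the same controller gains can be
kept.

\begin{theorem}
\label{th:output}
Let $L$, $a$, $b$ and $k_1,\dots,k_4$ be as in Theorem~\ref{th:state}.
Choose
\begin{equation}
c>66\,b,\qquad d>15\,c,
\label{eq:cd}
\end{equation}
and set $l_1=d^{2/3}$ and $l_2=c\,d^{1/3}$. Apply to (\ref{eq:plant})
the output feedback
\begin{equation}
\begin{aligned}
\dot{\hat x}_1&=-l_1\spw{\hat x_1-x_1}{2/3}+\hat x_2,\\
\dot{\hat x}_2&=-l_2\spw{\hat x_1-x_1}{1/3}-k_1\spw{x_1}{1/3}
                -k_2\spw{\hat x_2}{1/2},\\
u&=-k_1\spw{x_1}{1/3}-k_2\spw{\hat x_2}{1/2}+z,\\
\dot z&\in-k_3\spw{x_1+k_4\spw{\hat x_2}{3/2}}{0},
\end{aligned}
\label{eq:of}
\end{equation}
and let $e_i=\hat x_i-x_i$. Then $(x_1,x_2,x_3,e_1,e_2)=0$ is globally
finite time stable, uniformly in $\rho$. \hfill$\blacksquare$
\end{theorem}

We work in the rescaled coordinates
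\[
y=(y_1,y_2,y_3,y_4,y_5)=(a x_1,\;x_2,\;x_3/b,\;d\,e_1,\;e_2).
\]
Since $|\dot\rho|\leq L$ almost everywhere, every solution of
(\ref{eq:plant}), (\ref{eq:of}), and in particular every Filippov
solution, satisfies
\begin{equation}
\begin{aligned}
\dot y_1&=a\,y_2,\\
\dot y_2&=-b\left(12\spw{y_1}{1/3}+7\spw{y_2+y_5}{1/2}-y_3\right),\\
\dot y_3&\in\frac1b\left(-k_3\spw{y_1+ak_4\spw{y_2+y_5}{3/2}}{0}
          +[-L,L]\right),
\end{aligned}
\label{eq:loop}
\end{equation}
together with
\begin{equation}
\begin{aligned}
\dot y_4&=-d\left(\spw{y_4}{2/3}-y_5\right),\\
\dot y_5&=-c\spw{y_4}{1/3}-b\,y_3.
\end{aligned}
\label{eq:obs}
\end{equation}
The state feedback loop (\ref{eq:plant}), (\ref{eq:sf}) gives
(\ref{eq:loop}) alone, with $y_5$ replaced by $0$.

In either case we have an inclusion $\dot y\in F(y)$ that does not
depend on $\rho$. The map $F$ is upper semicontinuous, has nonempty
compact convex values and grows at most linearly, so solutions exist and
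extend to all $t\geq0$ \cite{Fil88}. It is odd, $F(-y)=-F(y)$. It is
also homogeneous of degree $-1$, that is,
\begin{equation}
F(\Delta_Ry)=R^{-1}\Delta_RF(y)\quad\text{for all }R>0,
\qquad\Delta_R=\operatorname{diag}(R^{r_1},\dots,R^{r_n}).
\label{eq:hom}
\end{equation}
The weights are $r=(3,2,1)$ for state feedback and $r=(3,2,1,3,2)$ for
output feedback.

\section{Invariant parallelepiped for the closed loop system}
\label{sec:proof}

Let $s_1,\dots,s_n$ be linearly independent linear forms on
$\mathbb{R}^n$, let $h_1,\dots,h_n>0$, and put
\[
P=\{y\in\mathbb{R}^n:\ |s_i(y)|\leq h_i,\ i=1,\dots,n\}.
\]
This is a compact neighborhood of the origin. We say that
$\dot s_i\leq-\gamma$ \emph{on the face} $s_i=h_i$ if
$s_i(f)\leq-\gamma$ for all $y\in P$ with $s_i(y)=h_i$ and all
$f\in F(y)$.

\begin{lemma}
\label{lem:box}
Let $F$ be odd and upper semicontinuous with compact values, and let it
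satisfy (\ref{eq:hom}) with positive weights. Suppose there is
$\gamma>0$ such that, for each $i$, $\dot s_i\leq-\gamma$ on the face
$s_i=h_i$. Then the origin of $\dot y\in F(y)$ is globally finite time
stable.
\end{lemma}

\begin{IEEEproof}
Let $G=\operatorname{diag}(r_1,\dots,r_n)$, and take any $\mu\geq0$ such
that $\mu|s_i(Gw)|<\gamma$ for all $w\in P$ and all $i$. Consider a
solution with $y(0)\in\Delta_{R_0}P^\circ$, where $R_0>0$. As long as
$R(t)=R_0-\mu t$ is positive, define $w(t)=\Delta_{R(t)}^{-1}y(t)$. By
(\ref{eq:hom}),
\[
R\,\dot w\in F(w)+\mu Gw .
\]
We claim that $w$ stays in $P^\circ$. Otherwise it meets the boundary at
a first time $t_*>0$. Replacing $y$ by $-y$ if necessary, we have
$s_i(w(t_*))=h_i$ for some $i$. The form $s_i$ is negative on the compact
set $F(w)+\mu Gw$ for $w=w(t_*)$, and hence, by upper semicontinuity,
for all nearby $w$. So $s_i(w(t))$ decreases on an interval ending at
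$t_*$. This is impossible, since $s_i(w(t))<h_i$ for $t<t_*$. Therefore
\[
y(t)\in\Delta_{R_0-\mu t}P^\circ\qquad\text{whenever }R_0-\mu t>0 .
\]

The choice $\mu=0$ shows that every set $\Delta_{R_0}P^\circ$ is forward
invariant. These neighborhoods shrink to the origin as $R_0\to0$, so the
origin is Lyapunov stable and no solution leaves it. A choice $\mu>0$
shows that $y(R_0/\mu)=0$. Finally, every bounded set lies in
$\Delta_{R_0}P^\circ$ for large $R_0$.
\end{IEEEproof}

To check the faces we use three linear approximations:
\begin{align}
\left|12\spw{v}{1/3}-v\right|\leq16,\qquad
\left|7\spw{v}{1/2}-v\right|&\leq\tfrac{49}{4}
  &&\text{for }|v|\leq64,\label{eq:lin}\\
\left|\spw{v}{2/3}-v\right|&\leq\tfrac{4}{27}
  &&\text{for }|v|\leq1.\label{eq:lin2}
\end{align}
They hold because $12\theta-\theta^3$ maps $[0,4]$ onto $[-16,16]$,
$7\theta-\theta^2$ maps $[0,8]$ onto $[-8,\frac{49}{4}]$, and
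$\theta^2-\theta^3$ maps $[0,1]$ onto $[0,\frac{4}{27}]$.

\subsection{Proof of Theorem \ref{th:state}}

Here $y_5=0$, but we use only $|y_5|\leq\frac12$, so that the estimates
will also serve for output feedback. Define $P$ by
\begin{equation}
\begin{gathered}
s_1=y_3,\qquad s_2=y_1-y_3,\qquad s_3=y_1+y_2-y_3,\\
|s_1|\leq33,\qquad|s_2|\leq31,\qquad|s_3|\leq30.
\end{gathered}
\label{eq:box}
\end{equation}
Since $y_1=s_1+s_2$ and $y_2=s_3-s_2$, on $P$ we have $|y_1|\leq64$,
$|y_2|\leq61$ and $|y_2+y_5|\leq64$. Moreover
$|\dot y_3|\leq(k_3+L)/b<a$ by (\ref{eq:ab}).

\emph{Face $s_1=33$.} Here $y_1\geq2$, while
$a|k_4|\,|y_2+y_5|^{3/2}\leq512\,a|k_4|\leq1$. The argument of the sign
function in (\ref{eq:loop}) is therefore positive, and
\[
\dot s_1\leq-(k_3-L)/b<0 .
\]

\emph{Face $s_2=31$.} Here $y_2\leq-1$, so
\[
\dot s_2=a\,y_2-\dot y_3\leq-a+(k_3+L)/b<0 .
\]

\emph{Face $s_3=30$.} By (\ref{eq:lin}),
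\[
12\spw{y_1}{1/3}+7\spw{y_2+y_5}{1/2}-y_3
\;\geq\;s_3+y_5-16-\tfrac{49}{4}\;>\;1 .
\]
Thus $\dot y_2\leq-b$, and
\[
\dot s_3=a\,y_2+\dot y_2-\dot y_3\leq62\,a-b<0 .
\]

Lemma~\ref{lem:box} now gives the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:output}}

Define $P\subset\mathbb{R}^5$ by (\ref{eq:box}) and
\[
s_4=y_5,\qquad s_5=y_4-y_5,\qquad
|s_4|\leq\tfrac12,\qquad|s_5|\leq\tfrac14 .
\]
On $P$ we have $|y_5|\leq\frac12$, so the first three faces have already
been checked. Also $|y_4|\leq\frac34$, and hence
$|\dot y_5|\leq c+33\,b<\frac32c$ by (\ref{eq:cd}).

\emph{Face $s_4=\frac12$.} Here $y_4\geq\frac14$, so
$\spw{y_4}{1/3}>\frac12$ and
\[
\dot s_4\leq-\tfrac12c+33\,b<0 .
\]

\emph{Face $s_5=\frac14$.} By (\ref{eq:lin2}),
$\spw{y_4}{2/3}-y_5\geq\frac14-\frac4{27}>\frac1{10}$, so
\[
\dot s_5=\dot y_4-\dot y_5\leq-\tfrac1{10}d+\tfrac32c<0 .
\]

Lemma~\ref{lem:box} applies again. \hfill$\blacksquare$

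\medskip
The proofs also bound the convergence time. Let $-\gamma$ be the largest
of the three, or five, negative constants displayed for the faces. On
$P$ all the quantities $|s_i(Gy)|$ are at most
$3\cdot64+2\cdot61+33=347$, so $\mu=\gamma/350$ is admissible in the
proof of Lemma~\ref{lem:box}. Hence, if
$y(0)\in\Delta_{R_0}P^\circ$, then $y(t)=0$, and in particular
$z(t)=-\rho(t)$, for all $t\geq350\,R_0/\gamma$.

\section{Design Example}
\label{sec:example}

Take $L=0.4$, $k_3=0.5$ and $k_4=0$, the values in the state feedback
simulation of \cite{Mor15}. Conditions (\ref{eq:ab}) and (\ref{eq:cd})
hold with $a=1/8$, $b=8$, $c=530$ and $d=8000$, which gives
\[
k_1=48,\qquad k_2=56,\qquad l_1=400,\qquad l_2=10600 .
\]
For $k_4=\pm1$ one may take $a=1/512$ and $b=512$, so that $k_1=768$ and
$k_2=3584$.

These gains are much larger than the values $k_1=2$, $k_2=5$ simulated
in \cite{Mor15}. Our conditions are only sufficient, and they do not
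replace the certificates of \cite{PMF21,ZMH26,ZAFH26} for specific low
gain tunings.

\section{Conclusion}
\label{sec:conclusion}

Both stability theorems of \cite{Mor15} follow from five inequalities on
the faces of one parallelepiped. Homogeneity reduces the problem to a
single scale, and at that scale a rough linear approximation of the
feedback is accurate enough. The argument covers every $L\geq0$, every
$k_3>L$ and every real $k_4$, and it gives the remaining gains and a
bound on the convergence time explicitly.

\end{document}
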